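# A Note on Density Estimation for ψ-Mixing Variables: Comparison with Independent Sampling Without a Mixing Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The order statistics of $n$ consecutive terms of a strictly stationary sequence are shown to lie within $\chi^2$-divergence $C\psi(1)^2$ of those of an independent sample, for every $n$, provided the first ψ-mixing coefficient is below an absolute constant. For ψ-mixing sequences with $\psi(1)$ merely finite, a bound of the same kind holds for the observations in a set of small probability. No mixing rate is assumed. Consequently, for every stationary ψ-mixing sequence, a delta sequence estimator has at most a constant multiple of its iid mean square error, at a point and in every $L_r$ norm, $1\le r\le\infty$. If $\psi(1)<\infty$, estimators that use only the unordered observations in shrinking windows, linear or not, keep their pointwise iid limit laws. Under a fourth moment condition they also keep their exact asymptotic mean square error.

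*AMS Subject Classification:* Primary 62G07; secondary 60G10.

*Key words and phrases:* Density estimation, delta sequences, ψ-mixing, order statistics, chi-square divergence, mean square error.

## 1. Introduction and Definitions.

Walter and Blum (1979) studied delta sequence estimators for independent identically distributed (iid) data. For a density in the Sobolev space $W_p^{(s)}(I)$ and a delta sequence of $(s,q)$ rate $m^{-\beta}$, with $p^{-1}+q^{-1}=1$, they obtained mean square error $O(n^{-2\beta/(1+2\beta)})$ by taking $m\asymp n^{1/(1+2\beta)}$. Ahmad (1980, Theorem 2.1) asserts the same rate under summability conditions on the strong, uniform or ψ-mixing coefficients. In the last case, Part (iii) of that theorem, the condition is $\sum\psi(k)<\infty$.

Later work has weakened this condition through the maximal correlation coefficients $\rho(k)\le\psi(k)$. Under the condition $\sum\rho(2^k)<\infty$ of Ibragimov (1975), kernel estimators behave as for iid data; see Bradley (1983) and Zhao and Lin (2013). Without it, the general variance bounds for ρ-mixing contain an unbounded factor; see Matsui (2026). Viennet (1997) and Dedecker and Merlevède (2017) treat integrated risks under rate conditions on weaker coefficients.

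Two earlier works compare the dependent sample itself with an independent one. Neumann (1998) couples kernel estimators with their iid versions under exponential absolute regularity and conditions on the conditional densities. The closest result known to us is that of de Bernardini, Gallesco and Popov (2018). They bound, uniformly in $n$, the total variation distance between the laws of the empirical measures of a Markov chain and of an iid sequence, when the transition density is Hölder continuous and close to one. We prove such a comparison in the stronger $\chi^2$ sense, with no Markov property, smoothness or mixing rate.

Throughout, $\{X_t,\ t\in\mathbb Z\}$ is strictly stationary with marginal law $\mu$, and $\{X_t^*\}$ is iid with law $\mu$. A star on a statistic means that it is computed from $X_1^*,\dots,X_n^*$.

**Definition 1.1.** *Put*
$$\psi(k)=\sup\left|\frac{P(A\cap B)}{P(A)P(B)}-1\right|,$$
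*the supremum being over events $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge k)$ of positive probability. The sequence is ψ-mixing if $\psi(k)\to0$.*

This is Ahmad's coefficient $\phi_3$. See Bradley (2005) for its history.

**Definition 1.2** (Walter and Blum). *Let $I$ be an open interval. Bounded measurable functions $\delta_m$ on $I\times I$ form a delta sequence if $\int_I\delta_m(x,t)w(t)\,dt\to w(x)$ for all $x\in I$ and all smooth $w$ with compact support in $I$.*

When $\mu$ has a density $f$ on $I$, the corresponding estimator is
$$\hat f_{m,n}(x)=n^{-1}\sum_{t=1}^n\delta_m(x,X_t).\tag{1.1}$$

**Definition 1.3.** *A seminorm is admissible if it has the form $\|u\|=\sup_k|\int u\,d\nu_k|$, where $\nu_1,\nu_2,\dots$ are finite signed measures on $I$ with respect to which $f$ is integrable.*

Examples are $|u(x)|$ for a fixed $x$ and the norms of $L_r(I)$, $1\le r\le\infty$.

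**Definition 1.4.** *A statistic is $A$-local if it is a symmetric function of $X_1',\dots,X_n'$, where $X_t'=X_t$ if $X_t\in A$, and $X_t'$ is an extra symbol $\partial$ otherwise. A jointly measurable estimator $\tilde f_n$ is local with radius $\eta_n$ if each $\tilde f_n(x)$ is $[x-\eta_n,x+\eta_n]$-local.*

Our results remove the summability condition from Part (iii) of Ahmad's theorem. They also extend its conclusion to every admissible seminorm and, when $\psi(1)<\infty$, to exact constants and to nonlinear local estimators. We give no new rates for strong or uniform mixing. Remark 2.6 shows that the comparisons proved here fail for those two notions, even at geometric rates.

## 2. Comparison of Mean Square Errors.

The letter $C$ denotes absolute constants, which may change from line to line.

**THEOREM 2.1.** *There are absolute constants $c>0$ and $C$ such that the following hold for every $n$ and every symmetric statistic $T=T(X_1,\dots,X_n)$ with $E(T^*)^2<\infty$.*

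*(i) If $\psi(1)\le c$, then*
$$|ET-ET^*|\le C\psi(1)\,(\operatorname{Var}T^*)^{1/2}.\tag{2.1}$$
*Equivalently, the $\chi^2$-divergence of the law of the order statistics from their iid law is at most $C^2\psi(1)^2$.*

*(ii) Let $\psi(1)<\infty$, let $T$ be $A$-local, and suppose that for some $N\ge1$,*
$$\theta:=\psi(N)+(1+\psi(1))^N(N\mu(A))^{1/2}\le c.$$
*Then*
$$|ET-ET^*|\le C\theta\,(\operatorname{Var}T^*)^{1/2}.\tag{2.2}$$

**Proof.** The argument is valid in any state space, so it may be applied to blocks of observations.

For a finite set $U\subset\mathbb Z$, write $X_U=(X_t)_{t\in U}$ and let $P_U$ be its law. We repeatedly use the following consequence of Definition 1.1 and the monotone class theorem. If $\min V-\max U\ge k$, then $P_{U\cup V}$ has a density with respect to $P_U\otimes P_V$ that differs from 1 by at most $\psi(k)$.

Let $\chi(U,V)$ be the $L_2(P_U\otimes P_V)$ norm of this density minus 1. It increases with $U$ and $V$, and it is the Hilbert–Schmidt norm of the covariance form on $L_2(P_U)\times L_2(P_V)$.

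Let $p_n$ be the density of $(X_1,\dots,X_n)$ with respect to $\mu^n$, which is bounded. Let $\Pi$ denote averaging over all permutations of the coordinates. It is an orthogonal projection in $L_2(\mu^n)$ that preserves positivity. Put $D_n=\Pi p_n$ and $D_0=p_0=1$. Since
$$ET-ET^*=\int(D_n-1)(T-ET^*)\,d\mu^n,$$
our task is to bound $\|D_n-1\|_2$. Steps 1–3 control the contribution of pairs of observations, and in them we assume $\psi:=\psi(1)\le1/2$. Step 4 controls all higher orders.

*Step 1: averaging over adjacent intervals.* Split an integer interval $J$ into consecutive intervals $J_1,\dots,J_{2^b}$, and put $\eta=(3/4)^{b/2}$. Write $\operatorname{ave}$ for the average over $l=1,\dots,2^b$.

Centered functions $F,G$ of two disjoint intervals satisfy $\|F+G\|_2^2\le\frac32(\|F\|_2^2+\|G\|_2^2)$. By induction, centered functions $F_l$ of $X_{J_l}$ satisfy
$$\|\operatorname{ave}F_l\|_2^2\le\eta^2\operatorname{ave}\|F_l\|_2^2.\tag{2.3}$$
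For centered $F$, take $F_l=E(F\mid X_{J_l})$. Then $\operatorname{ave}\|F_l\|_2^2=E(F\operatorname{ave}F_l)$, so (2.3) gives $\operatorname{ave}\|F_l\|_2^2\le\eta^2\|F\|_2^2$.

Let $U$ lie to one side of $J$. Apply the last inequality to $F=dP_{U\cup J}/d(P_U\otimes P_J)-1$ with the $U$-coordinates fixed, and then integrate over them. This gives
$$\operatorname{ave}\chi(U,J_l)^2\le\eta^2\chi(U,J)^2.\tag{2.4}$$

*Step 2: dependence is summable over scales.* Let $r(j,i)$ be the supremum of $\chi(U,V)$ over intervals $U,V$ that lie in a common interval of length $2^j$ and satisfy $\min V-\max U\ge2^i$. An empty supremum is 0. We shall prove that
$$\sum_{i\ge0}r(i+k,i)\le C(k+1)\psi,\qquad k\ge0.\tag{2.5}$$
The method is to construct a bounded monotone function of the scale whose increments control $r$.

For an interval $H$ and $t\in H$, let $Q_t$ be the product of the laws of $X_{H\cap(-\infty,t]}$ and $X_{H\cap(t,\infty)}$. Put $R(H,t)=dQ_t/dP_H$, evaluated at $X_H$. Then $2/3\le R\le2$, $|R-1|\le2\psi$, and
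$$E[R(H,t)\mid X_J]=R(J,t)\quad\text{for intervals }J\subset H\text{ containing }t.\tag{2.6}$$
For $e=\pm1$ and $|H|=2^j$ define
$$M_e(H)=\max_{t\in H}eR(H,t),\qquad a_e(j)=\max_W E[WM_e(H)].$$
Here $W$ ranges over functions of $X_H$ with $W\ge0$, $EW=1$ and $\|W\|_2\le3$. The maximum is attained by weak compactness. By stationarity it does not depend on the position of $H$.

By (2.6), $E[M_e(H)\mid X_J]\ge M_e(J)$, so $a_e$ is nondecreasing. Also $2/3\le ea_e(j)\le2$, and $a=a_{+1}+a_{-1}$ has total increase at most $4\psi$.

Take $b$ large enough that $3\eta\le1$; it will be fixed below. Let $i\ge b$, and let $U,V\subset H$ be intervals with $|H|=2^j$ and $\min V-\max U\ge2^{i+2}$. Between them choose an interval $J$ of length $2^i$ at distance at least $2^i$ from each. Split $J$ into $2^b$ equal intervals $J_l$.

Fix $e$ and write
$$\gamma=a_e(i-b),\qquad \Delta=a(j)-a(i-b),\qquad r=r(j,i).$$
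Let $W_l$ be an optimal weight for $J_l$, let $\tau_l$ be the first $t\in J_l$ attaining $M_e(J_l)$, and put $\bar W=\operatorname{ave}W_l$. By (2.3), $\|\bar W-1\|_2\le3\eta\le1$.

We claim that $Z=(M_e(H)-\gamma)_+$ satisfies
$$\|Z\|_2\le2\Delta.\tag{2.7}$$
Suppose $\|Z\|_2>0$ and put $W'=\bar W+Z/\|Z\|_2$. Then $1\le EW'\le2$ and $\|W'\|_2\le3$, so $W'/EW'$ is an allowed weight for $H$. Hence $E[W'(M_e(H)-\gamma)]\le2\Delta$. Since $E[\bar WM_e(H)]\ge\gamma$, the left side is at least $\|Z\|_2$. This proves (2.7).

Now let $\Phi\ge0$ be a function of $(X_U,X_V)$ of norm at most 1 in $L_2(P_U\otimes P_V)$, and let $\bar\Phi=\iint\Phi\,dP_U\,dP_V$. We bound
$$\Xi=\operatorname{ave}E[W_l\,eR(H,\tau_l)\,\Phi]$$
from both sides.

For the upper bound, note that $eR(H,\tau_l)\le\gamma+Z$. Also $\|\bar W\Phi\|_2\le3$, because $P_{U\cup J\cup V}\le(3/2)^2P_U\otimes P_J\otimes P_V$. Thus $\Xi\le\gamma E(\bar W\Phi)+6\Delta$.

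In $E[(\bar W-1)\Phi]$, replacing the joint law by $P_U\otimes P_{J\cup V}$ costs at most $C\eta\,\chi(U,J\cup V)\le C\eta r$, by the Cauchy–Schwarz inequality. What remains is the covariance of $\bar W-1$ with $\int\Phi\,dP_U$, which is at most $3\eta\,\chi(J,V)\le3\eta r$ in absolute value. Therefore
$$\Xi\le\gamma E\Phi+C\eta r+6\Delta.\tag{2.8}$$

For the lower bound, fix $l$ and $t\in J_l$. Let $\lambda_t$ be the conditional density of $X_U$ given $X_{J_l\cap(-\infty,t]}$, relative to $P_U$. Let $\lambda_t'$ be that of $X_V$ given $X_{J_l\cap(t,\infty)}$, relative to $P_V$. The product form of $Q_t$ gives
$$\Phi_{l,t}:=E_{Q_t}(\Phi\mid X_{J_l})=\iint\Phi(u,v)\lambda_t(u)\lambda_t'(v)\,dP_U\,dP_V.$$
Both densities are at most $3/2$, so
$$|\Phi_{l,t}-\bar\Phi|\le\tfrac32\|\lambda_t-1\|_{L_2(P_U)}+\|\lambda_t'-1\|_{L_2(P_V)}.$$
Under $P$, the first norm is a submartingale as $t$ increases, and the second is a submartingale as $t$ decreases. Doob's inequality yields
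$$\Big\|\max_{t\in J_l}|\Phi_{l,t}-\bar\Phi|\Big\|_2\le3\chi(U,J_l)+2\chi(J_l,V).$$
Since $W_l$ and $\tau_l$ are functions of $X_{J_l}$,
$$E[W_l1_{\{\tau_l=t\}}R(H,t)\Phi]=E_{Q_t}[W_l1_{\{\tau_l=t\}}\Phi_{l,t}]=E[W_l1_{\{\tau_l=t\}}R(J_l,t)\Phi_{l,t}].$$
Sum over $t$, and use $\|W_lM_e(J_l)\|_2\le6$ and (2.4), to get
$$\Xi=\operatorname{ave}E[W_lM_e(J_l)\Phi_{l,\tau_l}]\ge\gamma\bar\Phi-30\eta r.\tag{2.9}$$

By (2.8) and (2.9), $\gamma(\bar\Phi-E\Phi)\le C(\eta r+\Delta)$. Since $e\gamma\ge2/3$, the two choices of $e$ give $|E\Phi-\bar\Phi|\le C(\eta r+\Delta)$. Splitting a general $\Phi$ into its positive and negative parts, we obtain $\chi(U,V)\le C(\eta r+\Delta)$, where $C$ does not depend on $b$. Fix $b$ so that also $C\eta\le1/2$. Then
$$r(j,i+2)\le\tfrac12r(j,i)+C[a(j)-a(i-b)],\qquad b\le i\le j-2.\tag{2.10}$$

Let $s_k(L)=\sum_{0\le i\le L}r(i+k,i)$, which is zero for $L<0$. Bound the terms with $i<b+2$ by $\psi$, and the others by (2.10). Each increment of $a$ is counted at most $k+b+2$ times, so
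$$s_k(L)\le\tfrac12s_{k+2}(L-2)+C(k+1)\psi.$$
Iteration gives $s_k(L)\le C\psi\sum_{l\ge0}2^{-l}(k+2l+1)$, which proves (2.5).

*Step 3: pairs.* Let $p_{s,t}$ be the density of $(X_s,X_t)$ with respect to $\mu^2$. Put
$$\kappa_U=\sum_{s,t\in U,\ s\ne t}(p_{s,t}-1),\qquad\kappa_n=\kappa_{\{1,\dots,n\}}.$$
For $g\in L_2(\mu)$,
$$\operatorname{Var}\sum_{t\in U}g(X_t)=|U|\operatorname{Var}g(X_0)+\langle\kappa_U,g\otimes g\rangle.\tag{2.11}$$
We show that
$$\|\kappa_n\|_2\le C\psi n.\tag{2.12}$$

By (2.11), the map $g\mapsto\sum_{t\in U}(g(X_t)-Eg(X_0))$ has norm at most $(|U|+\|\kappa_U\|_2)^{1/2}$. Composing a Hilbert–Schmidt form with bounded maps multiplies its norm by at most the product of their norms. Hence, for disjoint intervals $U,V$,
$$\Big\|\sum_{s\in U,\,t\in V}(p_{s,t}-1)\Big\|_2\le\chi(U,V)\,(|U|+\|\kappa_U\|_2)^{1/2}(|V|+\|\kappa_V\|_2)^{1/2}.\tag{2.13}$$

Let $v_j=\max_{1\le n\le2^j}(1+\|\kappa_n\|_2/n)$, so that $v_0=1$. For $2^j<n\le2^{j+1}$, split $\{1,\dots,n\}$ into $U=\{1,\dots,2^j\}$ and the remainder $V$. Apply (2.13) to $U$ and each of the intervals $\{t\in V:2^i\le t-2^j<2^{i+1}\}$, $0\le i\le j$. This gives
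$$v_{j+1}\le v_j\Big(1+2\sum_{i=0}^j2^{(i-j)/2}r(j+1,i)\Big).$$
By (2.5), $\log v_j\le C\psi\sum_{k\ge1}(k+1)2^{-k/2}$ for all $j$, and (2.12) follows.

*Step 4: higher orders.* Here we assume only $\psi(1)<\infty$. Suppose that, for some $\varepsilon\le1/169$ and all positive $n,n_1,n_2$,
$$\|\kappa_n\|_2\le\varepsilon n,\tag{2.14}$$
$$\|D_{n_1+n_2}-\Pi(D_{n_1}\otimes D_{n_2})\|_2\le\varepsilon\max_{k<n_1+n_2}\|D_k\|_2^2.\tag{2.15}$$
We claim that $\|D_n-1\|_2\le13\varepsilon$ for all $n$.

We use the orthogonal decomposition of Hoeffding (1948). The contraction below is a finite-sample form of the one in the renormalization proof of the central limit theorem; see Koralov and Sinai (2007). Han and Niles-Weed (2024) use related expansions to bound $\chi^2$-divergences of randomly permuted independent variables.

The component of $D_n$ of degree 0 is 1. The component of degree 1 vanishes because all marginals equal $\mu$. For $n\ge2$, the component of degree 2 is
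$$\frac1{n(n-1)}\sum_{s<t}\kappa_n(x_s,x_t),$$
whose norm is $\|\kappa_n\|_2/\sqrt{2n(n-1)}\le\varepsilon$. Let $d_n$ be the norm of the sum of the components of degree at least 3. It suffices to prove $d_n\le12\varepsilon$, which holds for $n=1$.

A symmetric function $u$ of $n_1$ variables and of pure degree $k$ has the form $\sum_{|U|=k}w(x_U)$, with orthogonal summands. Regard it as a function of $n\ge n_1$ variables. Then $\Pi(u\otimes1)$ is $\binom{n_1}k/\binom nk$ times the corresponding sum over all $k$-subsets of $\{1,\dots,n\}$. It therefore has degree $k$, and
$$\|\Pi(u\otimes1)\|_2^2=\binom{n_1}k\binom nk^{-1}\|u\|_2^2\le(n_1/n)^k\|u\|_2^2.\tag{2.16}$$

Let $n\ge2$ and assume $d_k\le12\varepsilon$ for $k<n$. Take $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $u_i=D_{n_i}-1$. Then $\|u_i\|_2\le13\varepsilon$ and
$$D_{n_1}\otimes D_{n_2}=1+u_1\otimes1+1\otimes u_2+u_1\otimes u_2.$$
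Since $1/3\le n_1/n\le1/2$, we have $(n_1/n)^{3/2}+(n_2/n)^{3/2}\le3/4$. Project onto degrees at least 3 and apply (2.15) and (2.16):
$$d_n\le\tfrac34\cdot12\varepsilon+169\varepsilon^2+2\varepsilon\le12\varepsilon.$$
This proves the claim.

*Step 5: proof of (i).* Inequality (2.12) gives (2.14) with $\varepsilon=C\psi(1)$. Next,
$$|p_{n_1+n_2}-p_{n_1}\otimes p_{n_2}|\le\psi(1)\,p_{n_1}\otimes p_{n_2}.$$
Apply $\Pi$, noting that $\Pi(p_{n_1}\otimes p_{n_2})=\Pi(D_{n_1}\otimes D_{n_2})$ has norm at most $\|D_{n_1}\|_2\|D_{n_2}\|_2$. This gives (2.15). For $c$ small enough, Step 4 proves (2.1).

*Step 6: proof of (ii).* Put $h=\mu(A)$ and $K=1+\psi(1)$. Taking $c\le1/2$, we have $NK^2h\le\theta^2\le1/4$. Replace $X_t$ by the variable $X_t'$ of Definition 1.4, which does not increase the mixing coefficients. We verify (2.14) and (2.15) for this sequence with $\varepsilon=C\theta$.

Write $|\cdot|_A$ for the $L_2(\mu^2)$ norm over $A\times A$. A centered function $w$ on $A\cup\{\partial\}$ satisfies $\|w\|_2^2\le2\int_Aw^2d\mu$, because $(1-h)w(\partial)=-\int_Aw\,d\mu$. Applying this in each variable gives $\|\kappa_n\|_2\le2|\kappa_n|_A$. Also $|p_{s,t}-1|_A\le Kh$ for all $s\ne t$.

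Color the integers periodically with three colors, in runs of length $N$. Let $U_1,U_2,U_3$ be the color classes in $\{1,\dots,n\}$. Then
$$\kappa_n=\sum_{i<j}\kappa_{U_i\cup U_j}-\sum_i\kappa_{U_i}.\tag{2.17}$$
Each of these six index sets consists of some number $q$ of complete blocks of a common length $L\in\{N,2N\}$, spaced with period $3N$, and at most $4N$ other indices. The pairs that involve one of the other indices, or lie within one block, contribute at most $10NnKh$ to the norm $|\cdot|_A$.

The blocks are consecutive terms of a stationary sequence of vectors whose first mixing coefficient is at most $\psi(N)$. By (2.12), the kernel $\kappa_q$ of that sequence has norm at most $Cq\psi(N)$. For $g$ supported in $A$,
$$\operatorname{Var}\sum_{t=1}^Lg(X_t)\le L(1+LKh)\|g\|_2^2\le3L\|g\|_2^2.$$
Compose the block kernel with the map sending $g$ to its centered block sum. This shows that the pairs in different complete blocks contribute at most $CLq\psi(N)\le Cn\psi(N)$. Thus (2.14) holds.

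For (2.15), let $U=\{1,\dots,n_1\}$. Let $G$ consist of the next $k=\min(N-1,n_2)$ indices, and $V$ of the remaining $n_2-k$. Let $B$ be the event that some coordinate in $G$ lies in $A$. By the union bound:

- the measure $P(X_{U\cup V}\in\cdot\,,B^c)$ has density in $[1-\psi(N)-NK^2h,\ 1+\psi(N)]$ relative to $P_U\otimes P_V$;
- the measure $P(X_V\in\cdot\,,B^c)$ has density in $[1-NKh,\ 1]$ relative to $P_V$.

On $B^c$ every coordinate in $G$ equals $\partial$, so $p_{n_1+n_2}$ equals $p_{n_1}\otimes p_{n_2}$ times the ratio of these two densities. On $B$ we use $p_{n_2}\le K^k\,1\otimes p_{n_2-k}$. Together these give
$$|p_{n_1+n_2}-p_{n_1}\otimes p_{n_2}|\le C\theta\,p_{n_1}\otimes p_{n_2}+K^Np_{n_1}\otimes1_B\otimes p_{n_2-k}.$$
After $\Pi$ is applied, the last term has norm at most $K^N(Nh)^{1/2}\|D_{n_1}\|_2\|D_{n_2-k}\|_2$. This proves (2.15). For $c$ small enough, Step 4 gives (2.2). □

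**Remark 2.2.** The order $\psi(1)$ in (2.1) is best possible for every $n\ge2$, and some smallness condition is necessary. Let $g=\pm1$ have mean zero under $\mu$. Consider the Markov chain with transition density $1+\varepsilon g(x)g(y)$ relative to $\mu$, where $0<\varepsilon<1$. It has $\psi(k)=\varepsilon^k$.

Put $Z_n=n^{-1/2}\sum_{t\le n}g(X_t)$. For $T=Z_n^2$ we have $ET-ET^*\ge\varepsilon$ and $\operatorname{Var}T^*\le2$, which proves the first assertion. Moreover, $Z_n$ converges in law to $N(0,(1+\varepsilon)/(1-\varepsilon))$. For $\varepsilon\ge1/3$ this law has infinite $\chi^2$-divergence from $N(0,1)$. Hence, for such $\varepsilon$, no constant makes (2.1) valid for all $n$ and all bounded continuous functions of $Z_n$.

We now turn to the estimator (1.1), for which $\psi(1)$ need not be small.

**THEOREM 2.3.** *Let $\{X_t\}$ be strictly stationary and ψ-mixing, with marginal density $f$ on $I$, and let $\{\delta_m\}$ be a delta sequence.*

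*(i) Let $N$ satisfy $\psi(N)\le c$, with $c$ as in Theorem 2.1. Then, for every admissible seminorm and all $m,n$,*
$$E\|\hat f_{m,n}-f\|^2\le CN^2\,E\|\hat f^*_{m,n}-f\|^2.\tag{2.18}$$

*(ii) Suppose that $\psi(1)<\infty$, that $f$ is bounded, and that $\int_I\delta_m(x,t)^2dt=O(m)$ at a point $x$. Then, as $m,n\to\infty$,*
$$E[\hat f_{m,n}(x)-f(x)]^2=E[\hat f^*_{m,n}(x)-f(x)]^2+o(m/n).\tag{2.19}$$

**Proof.** (i) By monotone convergence we may assume that the seminorm involves finitely many $\nu_k$. Let $Y_t$ be the vector with coordinates $\int\delta_m(x,X_t)\,\nu_k(dx)$, centered at its mean and measured in the maximum norm. Put $S_n=\sum_{t\le n}Y_t$ and $\sigma^2=E\|S_n^*\|^2$.

The bias is the same under both sampling schemes. By Jensen's inequality its seminorm is at most $(E\|\hat f^*_{m,n}-f\|^2)^{1/2}$, so $\sigma/n$ is at most twice this quantity. It therefore suffices to show that $E\|S_n\|^2\le CN^2\sigma^2$.

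Split the indices into residue classes modulo $N$. Each subsequence has first mixing coefficient at most $c$, and $E\|S_k^*\|^2$ is nondecreasing in $k$. By Minkowski's inequality we may thus assume $N=1$. We may also assume $\sigma>0$.

Doob's inequality gives $E\max_{t\le n}\|Y_t^*\|^2\le16\sigma^2$, so $P(\max_{t\le n}\|Y_t^*\|>6\sigma)<1/2$. Put $V_t=\|Y_t\|1_{\{\|Y_t\|>6\sigma\}}$. Considering the disjoint events on which exactly one $V_t^*$ is nonzero, we get $nEV_1^2\le32\sigma^2$, and hence $nEV_1\le6\sigma$. Consequently
$$E\Big(\sum_{t\le n}V_t\Big)^2\le nEV_1^2+(1+\psi(1))(nEV_1)^2\le C\sigma^2,\tag{2.20}$$
and the same bound holds for the iid sample.

Let $\tilde S=\sum_{t\le n}Y_t1_{\{\|Y_t\|\le6\sigma\}}$. By the iid form of (2.20), $E\|\tilde S^*\|^2\le C\sigma^2$. The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Theorem 6.20) gives, for independent centered Banach space valued variables with $\|\xi_t\|\le M$,
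$$\Big(E\Big\|\sum\xi_t\Big\|^4\Big)^{1/4}\le C\Big(E\Big\|\sum\xi_t\Big\|+M\Big).$$
Applied to the centered summands of $\tilde S^*$, it yields $E\|\tilde S^*\|^4\le C\sigma^4$. Theorem 2.1(i) with $T=\|\tilde S\|^2$ now gives $E\|\tilde S\|^2\le C\sigma^2$. Together with (2.20), this proves (2.18).

(ii) Put $g_m=m^{-1/2}\delta_m(x,\cdot)$. These functions are bounded in $L_2(I)$, and by Definition 1.2 they tend weakly to zero. Since $f$ is bounded, both statements hold in $L_2(\mu)$. The densities $p_{0,k}$ are bounded, so $\operatorname{Cov}(g_m(X_0),g_m(X_k))\to0$ for each $k\ge1$. Writing $w_m=\operatorname{Var}g_m(X_0)$, we see that a block sum of fixed length $L$ has variance $Lw_m+o(1)$.

Fix $N$ with $\psi(N)\le1/2$, and let $U$ be one of the six sets in (2.17). Apply (2.11) and (2.12) to its sequence of blocks. The sum of $g_m(X_t)$ over its $q$ complete blocks then has variance
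$$q(Lw_m+o(1))(1+O(\psi(N))).$$
For fixed $N$, the other indices change the variance by $O(\sqrt n)$. Hence
$$\limsup_{m,n\to\infty}n^{-1}|\langle\kappa_U,g_m\otimes g_m\rangle|\le C\psi(N)\limsup_m w_m.$$
Use (2.17) and let $N\to\infty$, to obtain $\langle\kappa_n,g_m\otimes g_m\rangle=o(n)$. The two mean square errors in (2.19) differ by $mn^{-2}$ times this quantity. □

**Remark 2.4.** Take $\|u\|=|u(x)|$ in (2.18) and insert the iid bounds of Walter and Blum (1979). It follows that Part (iii) of Theorems 2.1 and 2.4 of Ahmad (1980) holds for every stationary ψ-mixing sequence, with the same uniformity in $x$. The same inequality transfers every iid mean square bound for (1.1) in $L_r$, including $r=\infty$, with no additional logarithmic factor. The constant depends on the process only through $N$, so bounds that are uniform over a class of densities remain uniform.

The next result does not require linearity. It covers compactly supported kernels with bandwidths chosen from the unordered data in a shrinking window. It also covers thresholding of compactly supported wavelets, with deterministic thresholds and coarsest level tending to infinity.

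**THEOREM 2.5.** *Let $\{X_t\}$ be strictly stationary and ψ-mixing, with $\psi(1)<\infty$ and marginal density $f$ on $I$. Let $\tilde f_n$ be local with radius $\eta_n\to0$. There are numbers $\varepsilon_n\to0$ and $M<\infty$ such that the following hold for all large $n$.*

*(i) For every $x\in I$, the laws of $\tilde f_n(x)$ and $\tilde f_n^*(x)$ are within $\varepsilon_n$ in total variation. Moreover, whenever the right side is finite,*
$$\Big|E[\tilde f_n(x)-f(x)]^2-E[\tilde f^*_n(x)-f(x)]^2\Big|\le\varepsilon_n\Big(E[\tilde f_n^*(x)-f(x)]^4\Big)^{1/2}.$$
*In particular, the two mean square errors are asymptotically equivalent if the fourth moment of the iid error is at most a constant times the square of its second moment.*

*(ii) For all $1\le r\le\infty$ and $y>0$,*
$$P(\|\tilde f_n-f\|_{L_r(I)}>My)\le2M\,P(\|\tilde f^*_n-f\|_{L_r(I)}>y)^{1/2}.$$
*Thus every iid rate of convergence in probability in $L_r$ is preserved.*

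**Proof.** (i) Since $\mu$ has a density, $h_n=\sup_x\mu([x-\eta_n,x+\eta_n])\to0$. Choose $N_n\to\infty$ so slowly that
$$\theta_n=\psi(N_n)+(1+\psi(1))^{N_n}(N_nh_n)^{1/2}\to0.$$
Apply (2.2) to indicators of the events $\{\tilde f_n(x)\in B\}$ and to $[\tilde f_n(x)-f(x)]^2$, and take $\varepsilon_n=C\theta_n$.

(ii) Fix $N$ and $h>0$ such that $\theta\le c$ and $C\theta\le1$ in (2.2) whenever $\mu(A)\le h$. Divide $I$ into $M$ intervals $I_j$, each of probability at most $h/2$. For large $n$, the closed $\eta_n$-neighborhood $A_j$ of $I_j$ has probability at most $h$, and $\|\tilde f_n-f\|_{L_r(I_j)}$ is $A_j$-local. By (2.2),
$$P(\|\tilde f_n-f\|_{L_r(I_j)}>y)\le2P(\|\tilde f_n^*-f\|_{L_r(I)}>y)^{1/2}.$$
The norm over $I$ is at most the sum of the norms over the $I_j$, so the union bound completes the proof. □

**Remark 2.6.** Uniform mixing, and hence strong mixing, cannot replace ψ-mixing in these comparisons. Let $\mu$ be uniform on $(0,1)$. Let $X_{t+1}=X_t$ with probability $\varepsilon\in(0,1)$, and let $X_{t+1}$ be a fresh draw otherwise. The uniform mixing coefficients are at most $\varepsilon^k$.

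Ties have positive probability for this chain, so the law of the order statistics is not absolutely continuous with respect to their iid law when $n\ge2$. The variance of (1.1) is asymptotically multiplied by $(1+\varepsilon)/(1-\varepsilon)$, so (2.19) fails for histograms. For the histogram with $m=n^4$ equal cells, the largest cell count has bounded second moment for iid data but tends to infinity in probability for the chain. Hence no constant makes (2.18) valid in $L_\infty$.

The condition $\psi(1)<\infty$ also cannot simply be omitted from Theorems 2.3(ii) and 2.5(i). Let $X_t=\xi_{t+e_t}$, where the $\xi_t$ are iid uniform and the $e_t$ are iid fair $\{0,1\}$ variables independent of them. Then $\psi(2)=0$, yet the variance of (1.1) is asymptotically $3/2$ times its iid value.
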